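# How Much Drift Can a Gated Reference Follow? The Sharp Minimax Regret of Reference Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolving Direct Preference Optimization (EvoDPO) adapts its temperature and promotes a new reference policy only if the score improves by at least $\epsilon$ and the KL step is at most $\delta$. Its existing analysis omits both the adaptation and the gate. We ask how well the best temperature rule can make a gated reference track drifting utilities. For $T$ rounds, variation budget $V$ and $\Lambda=\log\min\{T^2,1/\epsilon\}$, we prove that the minimax dynamic regret is $(1+o(1))\,VT/(e\Lambda)$ when $V=o(\Lambda)$ and the number of actions grows, under mild size conditions. With the KL test alone, sublinear regret is possible if and only if $V=o(\log T)$, even though the utilities are known exactly. The same threshold holds with two actions and two features, against schedules that know the future. Under a margin $\gamma$, the regret can grow exponentially in $V/\gamma$. Mixing a $1/T$ share of the initial policy into each proposal passes the same KL test and reduces the regret to $O((1+V)\log(KT))$ for $K$ actions.

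## 1 Introduction

Direct Preference Optimization (DPO) fits a policy to pairwise preferences while anchoring it to a reference [18]. Iterative variants move the reference during training [6]. In the ATLAS framework of Jeon et al. [10], two agents control this movement. A strategist retunes the DPO temperature, and an inspector rejects any promotion that gains too little score or moves too far in Kullback–Leibler (KL) divergence.

Jeon et al. split dynamic regret into learning error and reference-induced bias, and bound the bias by $O(1+V)$. That bound uses a constant temperature, no gate, and an assumed floor on all action probabilities. Recent theory for acceptance gates controls harmful promotions [5, 7]. We study a complementary question: **if the strategist is perfect, how much drift does the inspector allow the reference to follow?**

Known tracking results do not answer it. With full information, regret $O(1+V)$ under a variation budget [2] is attainable by greedy play or by mirror descent on a clipped simplex [3]. Other methods mix in the prior [8], discount or prune the history [1, 4, 14], or schedule an entropy bonus [21]. Each adds a way of forgetting that reference evolution lacks. On the negative side, methods driven by the plain sum of past gradients can have linear dynamic regret [9, 14]. A strategist escapes such bounds, because it can imitate discounting by increasing its steps geometrically. Growing step sizes are familiar from other settings [12, 22]. It has also been observed that trust-region updates lose entropy too early [15] and that parameter growth reduces plasticity [13]. To our knowledge, no earlier work determines what arbitrary step sizes can track under a KL gate.

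Our contributions are the following.

(i) We determine the minimax regret of gated reference evolution, including its leading constant and its dependence on both tests of the gate.

(ii) We give a strategist that attains it. The analysis rests on an inequality, with sharp constant $1/e$, that holds for exponential weights under every step-size sequence.

(iii) We exhibit a two-action environment in which every schedule follows only $O(\log T)$ preference reversals. Under a margin $\gamma$, we show that the dependence on $V/\gamma$ is exponential.

(iv) We show that fixed-share mixing removes the obstruction without relaxing the gate.

## 2 Proposed Methods

### 2.1 Gated Reference Evolution

**Problem formulation.** Contexts follow a known distribution $\rho$, and the action set $\mathcal Y$ has at most $K$ elements, where $K\ge2$. Preferences depend only on utility differences, so we use the seminorm
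$$\|f\|=\sup_x\Big(\max_y f(x,y)-\min_y f(x,y)\Big).$$
An environment is a sequence of utilities $u_1,\dots,u_T$ with
$$\|u_t\|\le1,\qquad \sum_{t=2}^T v_t\le V,\qquad v_t:=\|u_t-u_{t-1}\|.$$
For the linear utilities $u_t=\langle\theta_t,\phi\rangle$ of [10], we have $v_t\le2\phi_{\max}\|\theta_t-\theta_{t-1}\|_2$. The regret of a policy at round $t$ is
$$r_t(\pi)=\mathbb E_{x\sim\rho}\Big[\max_y u_t(x,y)-\mathbb E_{y\sim\pi(\cdot|x)}u_t(x,y)\Big]\in[0,1].$$
KL divergences between policies are averaged over $\rho$. Logarithms are natural.

**Strategist.** The initial reference $\pi_0$ is uniform. At round $t$ the strategist sees $u_1,\dots,u_t$, chooses $\eta=1/\beta\ge0$, and proposes the tilt
$$\pi_{t-1}^{\eta}(y|x)\propto\pi_{t-1}(y|x)\,e^{\eta u_t(x,y)}.\tag{1}$$
This is the KL-regularized comparator of [10]. It is also the population DPO solution at temperature $\beta$ under Bradley–Terry preferences [18].

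**Inspector.** A proposal $\pi$ becomes the reference $\pi_t$ if
$$r_t(\pi_{t-1})-r_t(\pi)\ge\epsilon\qquad\text{and}\qquad \mathrm{KL}(\pi\,\|\,\pi_{t-1})\le\delta.\tag{2}$$
Otherwise $\pi_t=\pi_{t-1}$. The dynamic regret of the reference is $R_T=\sum_{t=1}^T r_t(\pi_t)$. We write $\mathcal R^*$ for the infimum over deterministic strategists of the supremum of $R_T$ over environments.

### 2.2 Threshold Strategist Algorithm

Let $\eta_t$ be the accepted step, with $\eta_t=0$ when the reference is kept, and let $W_t=\sum_{s\le t}\eta_s$. Then
$$\pi_t\propto\pi_0\exp\Big(\sum_{s\le t}\eta_su_s\Big).$$
The accumulated weight $W_t$ never decreases, and new evidence has to compete with all of it. Our strategist therefore spends weight only while its regret exceeds a target $g$.

> **Algorithm 1: Threshold strategist**
>
> **Hyperparameter:** target $g>0$. For $t=1,\dots,T$:
>
> 1. If $r_t(\pi_{t-1})\le g+\epsilon$, keep the reference.
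> 2. Otherwise propose $\pi_{t-1}^\eta$, where $\eta$ is the smallest value at which $r_t(\pi_{t-1}^\eta)=g$ or $\mathrm{KL}(\pi_{t-1}^\eta\|\pi_{t-1})=\delta$.

### 2.3 Theorems for Gated Reference Analysis

**Scope of the theory.** We study the reference-induced bias, so utilities, scores and divergences are exact. The lower bounds therefore owe nothing to sampling noise.

**Dynamic regret analysis.** Set $\Lambda=\log\min\{T^2,1/\epsilon\}$, with $1/0=\infty$.

**Theorem 1 (Minimax regret).** *Fix $\delta>0$. Let $T,\epsilon,K,V$ vary so that $\Lambda\to\infty$, $\log\log K=o(\Lambda)$ and $V\ge e^{-o(\Lambda)}$.*

*(a) If $K\to\infty$, however slowly, and $V=o(\Lambda)$, then*
$$\mathcal R^*=(1+o(1))\,\frac{VT}{e\Lambda}.$$

*(b) For all $K\ge2$, we have $\mathcal R^*=\Theta\big(T\min\{1,V/\Lambda\}\big)$. In particular, $\mathcal R^*=o(T)$ if and only if $V=o(\Lambda)$.*

The KL budget does not appear in the leading term, so enlarging it by a constant factor gains nothing to first order. The upper bounds come from a finite-horizon guarantee.

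**Theorem 2 (Threshold strategist).** *Let $\overline W=g^{-1}e^{V/(eg)}\log K$. If $\epsilon\overline W\le\delta$, then every proposal of Algorithm 1 is accepted, and*
$$R_T\le(g+\epsilon)T+\sqrt{(1+V)\overline W/\delta}.$$

Two facts produce the formula in Theorem 1. Holding the regret at $g$ can raise $\log W_t$ by about $V/(eg)$. An environment can stall the gate once $\log W_t$ reaches about $\Lambda$. Equating the two gives $g=V/(e\Lambda)$. All proofs are in Appendix A.

## 3 Further Results

### 3.1 A Two-Action Environment

**Setup.** Let $x$ be uniform on $[-1,1]$, let $0<\gamma\le1/3$, and put
$$u_t(x,0)=0,\qquad u_t(x,1)=\gamma(2s_t+x),\qquad s_t\in\{-1,1\}.\tag{3}$$
This is a linear model with $\phi(x,0)=0$, $\phi(x,1)=(1,x)$ and $\theta_t=\gamma(2s_t,1)$. In each round one action is best in every context, by at least $\gamma$. The sign $s_t$ alternates over $2S$ blocks, each of length at least $\lfloor T/(2S)\rfloor$. The variation is less than $8\gamma S$.

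We allow any references whose log-odds for action 1 are $A_t+B_tx$, where $A_0=B_0=0$ and
$$|A_t-A_{t-1}|\le3(B_t-B_{t-1}).\tag{4}$$
This includes every tilt (1). It also includes tilts along any estimate within $\gamma/4$, coordinatewise, of a convex combination of the $\theta_s$. Thus it covers accurate estimates from sliding windows or replayed data.

**Theorem 3 (Logarithmically many reversals).** *Suppose the references satisfy (4) and $\mathrm{KL}(\pi_t\|\pi_{t-1})\le\delta$, and change at most $N$ times, where $N\ge1$. If*
$$13+3\log\big((1+\delta)N^2\big)\le S\le T/2,$$
*then $R_T\ge\gamma T/128$.*

One may always take $N=T$. The environment is fixed in advance, so the bound applies to randomized strategists and to strategists that know the future.

### 3.2 Uniform Margins

An environment has *margin* $\gamma$ if, in every round and context, the best action beats all others by at least $\gamma$.

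**Theorem 4 (Exponential dependence on drift).** *Let $\epsilon=0$ and $0<\gamma\le1/3$. In every environment with margin $\gamma$, Algorithm 1 with $g=1/T$ satisfies*
$$R_T\le1+e^{V/\gamma}\sqrt{\frac{2(1+V)\log(KT)}{\gamma\delta}}.$$
*Conversely, suppose $T$ and $V/\gamma$ exceed a constant depending only on $\delta$. Then there is an environment with margin $\gamma$ in which every strategist has*
$$R_T\ge\frac{\gamma}{128}\min\big\{T,\;e^{V/(60\gamma)}\big\}.$$

**Comparison with the $O(1+V)$ bound.** The bias bound of [10] assumes a margin and a floor $\pi_t\ge\pi_{\min}$. It contains the term $\beta Q\log(1/\pi_{\min})$, where $Q$ counts switches of the best action. The floor hides a dependence on $T$.

To see this, take one context, a constant $\beta$ and no gate. Some action is best for at least $T/(Q+1)$ consecutive rounds. In each of them its log-odds against another action rise by at least $\gamma/\beta$. These log-odds stay within $\pm\log(1/\pi_{\min})$, so
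$$\beta(Q+1)\log(1/\pi_{\min})\ge\gamma T/2.$$
The switching term is thus at least $\gamma T/4$ once $Q\ge1$. Theorem 4 needs no floor.

### 3.3 Ablation Study

**Removing the gate.** Without (2), large steps make every $r_t(\pi_t)$ arbitrarily small.

**Removing the strategist as well.** Take a constant step, two actions with gap 1, an even $T$, and one reversal after round $T/2$. The wrong action has probability at least $1/2$ throughout the second half. Hence $R_T\ge T/4$ with $V=2$.

**Adding mixing.** We keep the full gate and apply the fixed-share idea of Herbster and Warmuth [8].

**Proposition 5.** *Let $\mu=\max\{\epsilon,1/T\}$, and suppose $\mu\le1/2$ and $\mu\log(1/\mu)\le\delta/2$. There is a strategist whose proposals have the form $(1-\mu)\pi_{t-1}^\eta+\mu\pi_0$, pass (2), and achieve*
$$R_T\le(2+V+2\epsilon T)\max\Big\{2,\frac{4\log(K/\mu)}{\delta}\Big\}.$$

**Table 1.** Worst-case regret for fixed $\delta$. The third and fourth rows are in the regime of Theorem 1(a).

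| Configuration | Regret |
|---|---|
| Constant temperature, no gate | at least $T/4$ at $V=2$ |
| + Strategist | arbitrarily small |
| + KL test | $\sim VT/(2e\log T)$ |
| + Score test, $\epsilon\ge T^{-2}$ | $\sim VT/(e\log(1/\epsilon))$ |
| + Mixing with $\pi_0$ | $O\big((1+V+\epsilon T)(\Lambda+\log K)\big)$ |

## 4 Conclusion

A reference that evolves by gated tilts can follow only a logarithmic amount of drift. Tracking can force its accumulated weight to grow exponentially, and the gate can then prevent it from turning. We identified the resulting minimax regret, $VT/(e\Lambda)$ to first order, and a threshold rule that attains it. Doing better requires changing the proposals or the gate, and a small share of the initial policy is enough.

## A Proofs for Sections 2.3 and 3

### A.1 Preliminaries and Definitions

**Gains.** Write $\Delta_t=r_t(\pi_{t-1})-r_t(\pi_t)$.

**Weight as time.** For $w>0$ define
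$$t(w)=\max\{t\le T:W_{t-1}<w\},\qquad u^w=u_{t(w)},\qquad U^w=\int_0^wu^s\,ds.$$
Let $r(w)$ be the regret under $u^w$ of the policy proportional to $\pi_0e^{U^w}$. For $W_{t-1}<w\le W_t$ we have $r(w)=r_t\big(\pi_{t-1}^{\,w-W_{t-1}}\big)$. The change from $u_{t-1}$ to $u_t$ occurs at weight $\omega_t:=W_{t-1}$. Thus, for $s<s'$,
$$u^{s'}-u^s=\sum_{t\ge2}(u_t-u_{t-1})\,\mathbf 1\{s\le\omega_t<s'\}.\tag{5}$$

**Binary divergence.** Let $\sigma$ be the logistic function, and let $\mathrm{kl}(z',z)$ be the divergence of $\mathrm{Ber}(\sigma(z'))$ from $\mathrm{Ber}(\sigma(z))$. Differentiation in $z'$ and direct evaluation give
$$\mathrm{kl}(z',z)=\int_z^{z'}(s-z)\sigma'(s)\,ds,\qquad \mathrm{kl}(0,z)=\log\cosh\frac z2\ge\frac{|z|}2-1.\tag{6}$$

### A.2 Auxiliary Lemmas

The first two lemmas are standard. The second is the telescoping argument used in [3].

**Lemma A.1 (One step).** *If $\pi_t=\pi_{t-1}^{\eta_t}$, then $\mathrm{KL}(\pi_t\|\pi_{t-1})\le\eta_t\Delta_t$.*

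*Proof.* The function $\log(\pi_t/\pi_{t-1})-\eta_tu_t$ depends only on $x$. Hence $\mathrm{KL}(\pi_t\|\pi_{t-1})+\mathrm{KL}(\pi_{t-1}\|\pi_t)=\eta_t\Delta_t$. ∎

**Lemma A.2 (Total gain).** *Every sequence of policies satisfies $\sum_t\Delta_t\le1+V$.*

*Proof.* Every policy has $r_t(\pi)-r_{t-1}(\pi)\le v_t$. Therefore
$$\sum_t\Delta_t=r_1(\pi_0)-r_T(\pi_T)+\sum_{t\ge2}\big(r_t(\pi_{t-1})-r_{t-1}(\pi_{t-1})\big)\le1+V.\qquad∎$$

The next lemma starts from the continuous-time potential identity for exponential weights [19, 20]. The new step is to compare, at weight $w$, with the action that was best at weight $w/e$.

**Lemma A.3 (Regret in logarithmic time).** *For all steps $\eta_t\ge0$ and every $w_*>0$,*
$$\int_0^\infty\frac{r(w)}{\max\{w,w_*\}}\,dw\le\frac Ve+\frac{\log K}{w_*}.$$

*Proof.* We prove the bound for a fixed context, and averaging over $\rho$ then gives the claim. Adding a constant to each $u_t$ changes neither policies nor regrets. We may therefore assume $0\le u_t(y)-u_{t-1}(y)\le v_t$ for all $y$. Put $a_t=\max u_t-\max u_{t-1}\in[0,v_t]$.

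Let $F(w)=\log\sum_y\pi_0(y)e^{U^w(y)}$. Then $F(0)=0$ and $r(w)=\max u^w-F'(w)$ almost everywhere. Also $F(w)\ge U^w(y)-\log K$ for every $y$. Hence
$$G(w):=\int_0^wr(s)\,ds\le\log K+\int_0^w\big(\max u^s-u^s(y)\big)\,ds.$$

Choose $y$ to maximize $u^{w/e}$, so that the integrand vanishes at $s=w/e$. Passing from $u_{t-1}$ to $u_t$ changes the integrand by an amount in $[a_t-v_t,\,a_t]$. By (5), the integrand is at most
$$\sum_ta_t\mathbf 1\{w/e\le\omega_t<s\}\quad\text{for } s>w/e,\qquad \sum_t(v_t-a_t)\mathbf 1\{s\le\omega_t<w/e\}\quad\text{for } s<w/e.$$
Integrating over $s$ gives
$$G(w)\le\log K+\sum_{t\ge2}\Big[a_t(w-\omega_t)\mathbf 1\{\omega_t<w\le e\omega_t\}+(v_t-a_t)\,\omega_t\mathbf 1\{w>e\omega_t\}\Big].$$
Terms with $\omega_t=0$ vanish. For $\omega>0$,
$$\int_\omega^{e\omega}\frac{w-\omega}{w^2}\,dw=\frac1e=\int_{e\omega}^\infty\frac{\omega}{w^2}\,dw.$$
Therefore
$$\int_{w_*}^\infty \frac{G(w)}{w^2}\,dw\le\frac{\log K}{w_*}+\frac1e\sum_tv_t.$$
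By Tonelli's theorem, the left side equals the integral in the statement. ∎

### A.3 Upper Bounds

**Proof of Theorem 2.** The step in Algorithm 1 exists. Both monitored quantities are continuous in $\eta$, and $r_t(\pi_{t-1}^\eta)\to0$ as $\eta\to\infty$ because $\pi_{t-1}$ has full support. Call a step *saturated* if its KL divergence equals $\delta$. Such a step is the usual trust-region update [16, 17].

First run the algorithm with the score test disabled. Every proposal passes the KL test, and $r(w)\ge g$ on $(0,W_T]$. Take $w_*=(\log K)/g$. If $W_T\ge w_*$, Lemma A.3 gives
$$g\big(1+\log(W_T/w_*)\big)\le V/e+g.$$
So $W_T\le\overline W$ in all cases.

An unsaturated proposal lowers the regret from above $g+\epsilon$ to $g$. By Lemma A.1, a saturated proposal gains at least $\delta/\overline W\ge\epsilon$. All proposals therefore pass the score test, and the run is unchanged when that test is enabled.

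Let $N_{\rm sat}$ count the saturated steps. Lemmas A.1 and A.2 and the Cauchy–Schwarz inequality give
$$N_{\rm sat}\sqrt\delta\le\sum_t\sqrt{\eta_t\Delta_t}\le\sqrt{(1+V)W_T}.$$
Saturated rounds have regret at most 1, and all other rounds have regret at most $g+\epsilon$. Hence
$$R_T\le(g+\epsilon)T+\sqrt{(1+V)W_T/\delta}.\tag{7}$$
Substituting $W_T\le\overline W$ finishes the proof. ∎

**Proof of the upper bounds in Theorem 1.** If $V>\Lambda$, use $R_T\le T$. Otherwise fix $\alpha\in(0,1)$ and take
$$g=\frac{V}{e(1-\alpha)\Lambda}.$$
The hypotheses give $g\ge e^{-o(\Lambda)}$ and $\overline W\le e^{(1-\alpha+o(1))\Lambda}$. Since $\epsilon\le e^{-\Lambda}$, we have $\epsilon\overline W\to0$ and $\epsilon=o(g)$. Since $T\ge e^{\Lambda/2}$,
$$\sqrt{(1+V)\overline W/\delta}\le Te^{-(\alpha/2-o(1))\Lambda}=o(gT).$$
Theorem 2 now gives $R_T\le(1+o(1))gT$. As $\alpha$ was arbitrary, both upper bounds follow. ∎

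### A.4 Lower Bounds

**Proof of the lower bound in Theorem 1(a).** Fix a deterministic strategist. We use a single context and choose each $u_t$ from the history up to round $t-1$. Simulating the strategist turns this rule into a fixed utility sequence.

*Constants.* Fix $\alpha\in(0,1/2)$ and put
$$\nu=1/e,\qquad\lambda=e^{1-\alpha},\qquad c=\tfrac12(1-e^{-\alpha}),\qquad M=c^{-1}\log(1/\alpha).$$
Choose an integer $q\ge1$ with $\lambda^{-q}\le c$, and an integer $n\ge\max\{4q,e^{Mq}/\alpha\}$. These quantities depend only on $\alpha$. Set
$$m=1+\Big\lceil\frac{1+\alpha}{1-\alpha}\Lambda\Big\rceil,\qquad h=\frac{(1-\alpha)V}{m}.$$
Then $m\to\infty$, $m=o(T)$ and $h\to0$.

*Utilities.* We use a truncated periodic version of the quantile loss [11]. Let $\ell$ be the $n$-periodic function on $\mathbb Z$ with
$$\ell(k)=\min\{\nu k,\ (1-\nu)(n-k),\ q\},\qquad0\le k\le n.$$
It has three properties:

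- its increments lie in $[\nu-1,\nu]$;
- $\ell(0)=0$, and $\ell\ge\nu$ off the multiples of $n$;
- $\ell(-k)=(1-\nu)k$ for $0\le k\le q$.

For $y\in\mathbb Z_n$ let $f_j(y)=-h\,\ell(j-y)$. Then $\|f_j\|\le hq$ and $\|f_j-f_{j-1}\|\le h$. Action $j$, read modulo $n$, is best for $f_j$ by at least $\nu h$.

*Stages.* In stage $j=0,\dots,m-1$ the utility is $f_j$. Stage 0 ends with the first round in which $W_t\ge M/h$. Stage $j\ge1$ ends with its first round in which $W_t\ge\lambda w_{j-1}$. Here $w_i$ is the weight at the end of stage $i$, and $w_i=0$ for $i<0$. If stage $m-1$ ever ends, then
$$hw_{m-1}\ge M\lambda^{m-1}\ge Me^{(1+\alpha)\Lambda}.\tag{8}$$

Let $p_t$ be the law of $y$ under $\pi_t$. In any round of stage 0 that does not end the stage, $p_t(0)\le e^{hqW_t}/n\le\alpha$.

Now let $j\ge1$. Let $t$ be either the round that ends stage $j-1$, or a round of stage $j$ that does not end it. The difference $f_i(j)-f_i(j-1)$ is at most $h\nu$ for all $i$, and it equals $h(\nu-1)$ for $j-q\le i\le j-1$. Hence
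$$\log\frac{p_t(j)}{p_t(j-1)}\le h\big[\nu W_t-(w_{j-1}-w_{j-1-q})\big]\le hw_{j-1}\big[\nu\lambda-1+\lambda^{-q}\big]\le-chw_{j-1}.$$
Since $hw_{j-1}\ge M$, this gives
$$p_t(j)\le e^{-chw_{j-1}}\le\alpha.\tag{9}$$
Every round of these stages that does not end a stage therefore has regret at least $(1-\alpha)\nu h$. It remains to keep the strategist from profiting by finishing all the stages.

*Case 1: $\epsilon\le T^{-2}$.* Here $e^\Lambda=T^2$. Let $b=\lceil12\delta\rceil$ and $\zeta=\alpha V/(2bT)$. Enlarge the actions to pairs $(y,\xi)\in\mathbb Z_n\times\{0,1\}^b$, and in stage $j$ use
$$u_t(y,\xi)=f_j(y)+\zeta s_t\sum_{i=1}^b\xi_i,\qquad s_t\in\{-1,1\}.$$
Eventually $n2^b\le K$ and $\|u_t\|\le hq+\zeta b\le1$. The variation is at most $mh+2\zeta bT=V$.

Each reference is a product measure, so the analysis of $p_t$ is unchanged and the bits only add regret. The bits have common log-odds $z_t=z_{t-1}+\zeta s_t\eta_t$, with $z_0=0$. Choose $s_t=1$ if $z_{t-1}\le0$, and $s_t=-1$ otherwise.

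If $z_{t-1}\le0$ and $z_t>1$, then (6) and $\sigma'(1)>1/6$ give
$$\mathrm{KL}(\pi_t\|\pi_{t-1})\ge b\int_0^1s\,\sigma'(s)\,ds>\frac b{12}\ge\delta,$$
which the gate forbids. The other sign is symmetric. By induction $|z_t|\le1$ for all $t$, so $\zeta\eta_t\le2$. Since $h\le V$,
$$hW_T\le2hT/\zeta\le4bT^2/\alpha.$$
For large $T$ this is less than $MT^{2+2\alpha}$. By (8), stage $m-1$ never ends.

*Case 2: $\epsilon>T^{-2}$.* Here $e^\Lambda=1/\epsilon$, and we use no extra bits. If stage $m-1$ ends, set $u_t(y)=-h\mathbf 1\{y\ne m\}$ in all later rounds. Eventually $n\le K$, all utilities have $\|u_t\|\le1$, and the variation is at most $(m+q)h\le V$.

By (8) and (9), the probability $p$ of action $m$ at the end of stage $m-1$ satisfies $\log(1/p)\ge cM\epsilon^{-1-\alpha}$. Suppose a proposal passes the KL test and gives this action probability $p'$. Data processing yields $\delta\ge p'\log(1/p)-\log2$. The gain of the proposal is therefore
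$$h(p'-p)\le\frac{\delta+\log2}{cM}\,\epsilon^{1+\alpha}<\epsilon$$
for large $\Lambda$. Every later proposal is rejected, and each later round has regret $h(1-p)\ge(1-\alpha)\nu h$.

*Final bound.* In both cases at most $m$ rounds end a stage, so
$$R_T\ge(T-m)(1-\alpha)\nu h=(1-o(1))\,\frac{(1-\alpha)^3}{1+\alpha}\cdot\frac{VT}{e\Lambda}.$$
Since $\alpha$ was arbitrary, the lower bound follows. ∎

**Proof of Theorem 3.** By (4), $B_t$ is nondecreasing and $|A_t|\le3B_t$. Call round $t$ *good* if $s_tA_t>1+B_t/2$.

*Other rounds are costly.* If $t$ is not good, then $s_t(A_t+B_tx)\le1$ whenever $s_tx\le-1/2$. These contexts have probability $1/4$. On them the wrong action has probability at least $\sigma(-1)>1/4$. Hence $r_t(\pi_t)\ge\gamma/16$.

*Reversals multiply $B_t$.* A good round has $3B_t>1+B_t/2$, so $B_t>2/5$. If $t<t'$ are good rounds with opposite signs, then
$$\tfrac12(B_t+B_{t'})\le|A_{t'}-A_t|\le3(B_{t'}-B_t).$$
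This gives $B_{t'}\ge\frac75B_t$.

*Large $B_t$ slows the reference.* When $B_t>0$, let $\tau_t$ be the decision boundary $-A_t/B_t$ clipped to $[-1/2,1/2]$. In a good round $\tau_t=-s_t/2$.

Suppose $B:=B_{t-1}\ge1$, and let $D=|\tau_t-\tau_{t-1}|$. For $x$ strictly between $\tau_{t-1}$ and $\tau_t$, the old and new log-odds have opposite signs. The old log-odds have magnitude at least $B|x-\tau_{t-1}|$. By (6),
$$\delta\ge\frac12\int_0^D\Big(\frac{Bs}2-1\Big)_+ds=\frac B8\Big(D-\frac2B\Big)_+^2.$$
Consequently
$$D\le\frac{2+\sqrt{8\delta}}{\sqrt B}\le\sqrt{\frac{12(1+\delta)}B}.\tag{10}$$

*Counting.* Let $t_1<\dots<t_k$ be good rounds with alternating signs, where $k\ge2$. Between $t_{k-1}$ and $t_k$ the clipped boundary moves distance 1 in at most $N$ changes. By (10), or trivially if $B_{t_{k-1}}<1$,
$$\tfrac25\big(\tfrac75\big)^{k-2}\le B_{t_{k-1}}\le12(1+\delta)N^2.$$
Since $1/\log(7/5)<3$ and $3\log30<11$, we obtain $k\le13+3\log((1+\delta)N^2)\le S$.

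Group the blocks into $S$ consecutive pairs. At most $S/2$ pairs have a good round in both blocks, so at least $S/2$ blocks have no good round. Each block has length at least $T/(4S)$. Hence $R_T\ge(T/8)(\gamma/16)$. ∎

**Proof of the lower bound in Theorem 1(b).** Since $\mathcal R^*$ is nondecreasing in $V$, assume $V\le\Lambda$. By Lemma A.2 and the score test, the number of promotions is at most
$$\min\{T,(1+V)/\epsilon\}\le(1+\Lambda)e^\Lambda=:N.$$
For large $\Lambda$, Theorem 3 applies with $S=\lceil7\Lambda\rceil$ and $\gamma=V/(8S)$. It gives $R_T=\Omega(VT/\Lambda)$. ∎

### A.5 Margins and Mixing

**Proof of Theorem 4.** For the upper bound, put $d(w)=\|u^w-U^w/w\|$. By (5),
$$d(w)\le\frac1w\sum_tv_t\,\omega_t\mathbf 1\{\omega_t<w\},\qquad\text{so}\qquad\int_0^\infty d(w)\,\frac{dw}w\le V.$$
Let $w_*=2\log(KT)/\gamma$. Suppose $w\ge w_*$ and $d(w)<\gamma/2$. In every context, the best action for $u^w$ then leads all others in $U^w$ by more than $w\gamma/2\ge\log(KT)$. This forces $r(w)<1/T$.

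Algorithm 1 maintains $r(w)\ge1/T$ on $(0,W_T]$. Hence $d(w)\ge\gamma/2$ for $w_*\le w\le W_T$, and so $W_T\le w_*e^{2V/\gamma}$. Substituting in (7) proves the upper bound.

For the lower bound, put $T'=\min\{T,\lceil e^{V/(60\gamma)}\rceil\}$ and $S=\lceil7\log T'\rceil$. When $T$ and $V/\gamma$ are large enough, $8\gamma S\le V$, and Theorem 3 applies with horizon $T'$ and $N=T'$. Use environment (3) for $T'$ rounds and hold the utility fixed afterwards. ∎

**Proof of Proposition 5.** Let $L=\log(K/\mu)$ and $\kappa=\min\{1/2,\delta/(4L)\}$. At round $t$ write $r=r_t(\pi_{t-1})$. If $\kappa r\le\epsilon+\mu$, keep the reference. Otherwise take the smallest $\eta$ at which $\tilde\pi=\pi_{t-1}^\eta$ has $r_t(\tilde\pi)=r/2$ or $\mathrm{KL}(\tilde\pi\|\pi_{t-1})=\delta/2$. Propose $\pi=(1-\mu)\tilde\pi+\mu\pi_0$.

Every reference satisfies $\pi_{t-1}\ge\mu\pi_0$. By convexity,
$$\mathrm{KL}(\pi\|\pi_{t-1})\le\delta/2+\mu\log(1/\mu)\le\delta.$$

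The tilt minimizes $r_t(\cdot)+\eta^{-1}\mathrm{KL}(\cdot\|\pi_{t-1})$. Comparing it with a greedy policy gives $r/2\le r_t(\tilde\pi)\le L/\eta$, so $\eta\le2L/r$. The tilt either gains $r/2$ or, by Lemma A.1, gains at least $\delta/(2\eta)\ge\delta r/(4L)$. Mixing costs at most $\mu$. The proposal therefore gains at least $\kappa r-\mu>\epsilon$ and is accepted.

In every round, including those that keep the reference,
$$\Delta_t\ge\kappa\,r_t(\pi_{t-1})-\epsilon-\mu\ge\kappa\,r_t(\pi_t)-\epsilon-\mu.$$
Summing and applying Lemma A.2 gives $\kappa R_T\le1+V+(\epsilon+\mu)T\le2+V+2\epsilon T$. ∎

## B Limitations

Our gate uses exact context-averaged scores and KL divergences, whereas ATLAS uses sampled scores and a token-level proxy. Our updates are exact tilts, or the log-linear updates in (4). Neural fine-tuning may forget in other ways, for example through weight decay, and we report no experiments.

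The constant in Theorem 1(a) is proved for deterministic strategists and a growing action set. Its proof also covers randomized strategists when the environment may react to past references. For a fixed number of actions, or for randomized strategists against a fixed environment, we determine the order of the regret but not the constant.
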